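# Almost elicitable risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under regularity conditions, elicitable monetary risk measures are shortfall risk measures, and the coherent ones are expectiles (Bellini and Bignozzi, 2015). We prove that these characterizations are stable, and we find the optimal order of the error. Suppose that, for losses in $[0,4L]$, a law-invariant monetary risk measure satisfies betweenness and continuity along mixtures of two distributions up to an error $\varepsilon\in(0,L]$. Then, for losses in $[0,L]$, it is within $\varepsilon\log_2(40L/\varepsilon)$ of an elicitable shortfall, which can be chosen convex if the risk measure is convex. The logarithm cannot be removed, even in the convex case. It does disappear under coherence: for losses in $[0,1]$, a coherent risk measure with error $\varepsilon$ is within $2\varepsilon$ of an expectile, and within $10\varepsilon$ of the mean if it is also comonotone.

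**Key-words:** Elicitability, stability, shortfall risk measures, expectiles, betweenness, convex level sets.
**JEL classification:** D81, C44, C13.

## 1 Introduction

A feature of a distribution is called elicitable when a forecaster who minimizes an expected penalty can be made to report it. In the formulation of Gneiting (2011), a real-valued functional $T$ is elicitable on a class of distributions if, for some scoring function $S$ and every $F$ in the class,

$$\{T(F)\}=\arg\min_x\int S(x,y)\,\mathrm dF(y). \tag{1.1}$$

For a risk measure, (1.1) allows competing forecasts to be ranked by their realized scores. It is also a severe restriction: since Osband (1985) it has been known that the level sets of $T$ must be convex under mixtures.

Bellini and Bignozzi (2015), building on Weber (2006), worked out the consequences for law-invariant monetary risk measures. Under continuity, monotonicity and growth conditions on $S$, an elicitable risk measure is a shortfall in the sense of Föllmer and Schied (2002). If it is convex, its loss function is convex. If it is coherent, it is an expectile, and if it is also comonotone, it is the mean.

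The coherent case was also studied by Ziegel (2016), and distortion risk measures by Kou and Peng (2016) and Wang and Ziegel (2015). Delbaen et al. (2016) characterized all convex risk measures with convex level sets, with no further regularity assumption. Recently, Feldman et al. (2026, Proposition 5.1) showed that convex *lower* level sets already force a coherent risk measure to be an expectile or the essential supremum.

All these results assume that a mixture property holds exactly, and an arbitrarily small perturbation can destroy such a property. They leave open the possibility that some risk measure, quite different from every shortfall, violates the necessary conditions for elicitability by a negligible amount. We exclude this possibility for losses of bounded range. To our knowledge, the characterizations above have had no quantitative version so far.

We use a *defect* $D_L(T)$, computed from pairs of distributions on $[0,L]$. It bounds how far the risk of a mixture can lie outside the interval between the risks of its two components, and how much the risk can jump as the mixing weight varies. The defect vanishes for the elicitable functionals of Bellini and Bignozzi. Writing $\|\cdot\|_L$ for the supremum over distributions on $[0,L]$, we prove the following.

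- If $T$ is monetary and $D_{4L}(T)\le\varepsilon$, with $0<\varepsilon\le L$, then an elicitable shortfall $T_\ell$ satisfies
$$\|T-T_\ell\|_L\le\varepsilon\log_2(40L/\varepsilon).$$
If $T$ is convex, $\ell$ can be chosen convex (Theorem 4.1).
- As $\varepsilon\to0$, this bound is asymptotically optimal up to a factor $2$ for monetary risk measures, and up to a factor $4$ for convex ones (Theorem 4.2).
- If $T$ is coherent, its $\|\cdot\|_1$-distance from the expectiles lies between $D_1(T)/2$ and $2D_1(T)$. If it is also comonotone, its distance from the mean is at most $10D_1(T)$ (Theorem 4.3 and Corollary 4.2).

At zero defect we recover the characterizations of Bellini and Bignozzi. The estimates also show a difference between convexity and coherence that the exact theory does not detect: small violations can accumulate under repeated mixing for a convex risk measure, but not for a coherent one.

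Stability questions of this type go back to Hyers and Ulam (1952). For approximately convex functions, the error grows logarithmically with the dimension (Cholewa, 1984; Dilworth et al., 2002). We borrow the dyadic argument of that literature, as well as the use of entropy-like functions as counterexamples (see Ribe, 1979). In decision theory, Chambers and Echenique (2025) prove stability of expected utility on finitely many prizes, with bounds that grow with the number of prizes. Our domain is infinite-dimensional, and the approximation must preserve monotonicity, translation invariance and, where present, convexity. The idea of obtaining a loss function by separating acceptable from unacceptable distributions comes from Weber (2006) and Delbaen et al. (2016).

Section 2 fixes the notation and defines the defect. Section 3 relates it to elicitability for general functionals. Section 4 treats monetary, convex and coherent risk measures.

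## 2 Notations and basic definitions

Let $\mathcal M$ be the set of compactly supported distributions on $\mathbb R$, and let $\mathcal M_L$ consist of those supported in $[0,L]$. We put $\|U\|_L=\sup_{F\in\mathcal M_L}|U(F)|$. The point mass at $x$ is $\delta_x$, and $B_p=(1-p)\delta_0+p\delta_1$. Random variables are bounded, are defined on an atomless probability space, and represent *losses*. We write $T(Y)$ for the value of $T$ at the law of $Y$, so all our risk measures are law-invariant.

We write $F\le_{st}G$ if $\int f\,\mathrm dF\le\int f\,\mathrm dG$ for all nondecreasing $f$, and $F\le_{icx}G$ if this holds for all nondecreasing convex $f$.

A functional $T:\mathcal M\to\mathbb R$ is a *monetary risk measure* if it is nondecreasing for $\le_{st}$ and $T(Y+m)=T(Y)+m$ for all $m\in\mathbb R$. It is

- *convex* if $Y\mapsto T(Y)$ is convex;
- *coherent* if it is convex and positively homogeneous;
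- *comonotone* if it is additive on comonotone random variables.

We use the standard fact that every convex monetary risk measure satisfies

$$F\le_{icx}G\quad\Longrightarrow\quad T(F)\le T(G); \tag{2.1}$$

see Bäuerle and Müller (2006) together with Jouini et al. (2006), or Delbaen et al. (2016, Section 2.1). In particular, taking a conditional expectation does not increase $T$.

For a nondecreasing $\ell:\mathbb R\to\mathbb R$ that takes both signs, the *shortfall risk measure* is

$$T_\ell(F)=\inf\Big\{m:\int\ell(y-m)\,\mathrm dF(y)\le0\Big\}.$$

It is monetary, and it is convex when $\ell$ is convex. Let $\mathcal L$ be the class of continuous, strictly increasing functions that take both signs. For $\ell\in\mathcal L$, the value $T_\ell(F)$ is the unique zero of the integral above. The loss $\ell(z)=\kappa z^+-z^-$, with $\kappa>0$, gives the *expectile* $e_\kappa$ at level $\kappa/(1+\kappa)$ (Newey and Powell, 1987). It is coherent for $\kappa\ge1$, $e_1$ is the mean, and

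$$e_\kappa(B_p)=\frac{\kappa p}{\kappa p+1-p}. \tag{2.2}$$

**Definition 2.1.** The *defect* $D_L(U)$ of $U:\mathcal M_L\to\mathbb R$ is the smallest $\varepsilon\in[0,\infty]$ such that, for all $F,G\in\mathcal M_L$, the mixtures $H_\lambda=(1-\lambda)F+\lambda G$, $\lambda\in[0,1]$, satisfy

$$\min\{U(F),U(G)\}-\varepsilon\le U(H_\lambda)\le\max\{U(F),U(G)\}+\varepsilon \tag{2.3}$$

and

$$\limsup_{\lambda\downarrow0}|U(H_\lambda)-U(F)|\le\varepsilon. \tag{2.4}$$

We call $U$ *regular* on $\mathcal M_L$ if $D_L(U)=0$.

With $\varepsilon=0$, condition (2.3) is betweenness, also called m-quasilinearity, and (2.4) is mixture continuity. Both involve only two distributions. The next lemma gives the cost of passing to many. For a finite set $\Gamma$, let $\Delta(\Gamma)$ be the simplex of distributions on $\Gamma$.

**Lemma 2.1.** *Let $D_L(U)\le\varepsilon$, let $\Gamma\subset[0,L]$ have at most $2^k$ points, and let $\emptyset\ne\mathcal A\subseteq\Delta(\Gamma)$. If $U\le a$ on $\mathcal A$, then $U\le a+(k+1)\varepsilon$ on the closed convex hull of $\mathcal A$. If $U\ge a$ on $\mathcal A$, then $U\ge a-(k+1)\varepsilon$ on that hull.*

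*Proof.* A mixture of at most $2^i$ elements of $\mathcal A$ is a mixture of two mixtures of at most $2^{i-1}$ elements each. By (2.3) and induction, its value is at most $a+i\varepsilon$. Since $\Delta(\Gamma)$ has dimension at most $2^k-1$, Carathéodory's theorem gives $U\le a+k\varepsilon$ on $\operatorname{conv}\mathcal A$.

Let $F$ lie in the closure of $\operatorname{conv}\mathcal A$ and $G$ in its relative interior. Then $H_\lambda\in\operatorname{conv}\mathcal A$ for all $\lambda\in(0,1]$, and (2.4) gives $U(F)\le a+(k+1)\varepsilon$. For the second assertion, apply the first to $-U$. □

## 3 Approximate elicitability

A scoring function $S$ is *strictly accuracy rewarding* for $U$ on $\mathcal M_L$ if, for every $F\in\mathcal M_L$, the expected score is finite, strictly decreasing on $(-\infty,U(F)]$ and strictly increasing on $[U(F),\infty)$. Such a score elicits $U$. For example, if $\ell\in\mathcal L$ vanishes at $z_0$, then

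$$S(x,y)=\int_{z_0}^{y-x}\ell(t)\,\mathrm dt \tag{3.1}$$

is nonnegative, strictly convex in $x$, and strictly accuracy rewarding for $T_\ell$.

The following necessary conditions are known; see Lambert et al. (2008) and Steinwart et al. (2014) for related results.

**Proposition 3.1.** *A functional $U$ is regular on $\mathcal M_L$ in each of the following cases:*

*a) $U$ is elicited on $\mathcal M$ by a nonnegative score that vanishes exactly for $x=y$, is continuous in $x$, decreases for $x<y$ and increases for $x>y$;*

*b) $U$ has a strictly accuracy rewarding score on $\mathcal M_L$.*

*Proof.* Part a) is contained in Bellini and Bignozzi (2015, Proposition 3.1). For b), let $x<x'$ and $v=S(x',\cdot)-S(x,\cdot)$. Then

$$U(F)\le x\ \Longrightarrow\ \int v\,\mathrm dF>0\ \Longrightarrow\ U(F)<x'.$$

The middle condition is preserved under mixtures, and it passes from $F$ to $H_\lambda$ for small $\lambda$. Letting $x'\downarrow x$ gives $U(H_\lambda)\le\max\{U(F),U(G)\}$ and $\limsup_{\lambda\downarrow0}U(H_\lambda)\le U(F)$. The lower bounds are symmetric. □

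**Definition 3.1.** The *distance from elicitability* of $T$ is

$$d_L(T)=\inf\{\|T-U\|_L:\ U\text{ is regular on }\mathcal M_L\}.$$

The competitors $U$ need not be monotone or translation invariant. By Proposition 3.1, a lower bound on $d_L(T)$ applies to both classes of elicitable functionals described there. Our upper bounds will be obtained with functionals that have strictly accuracy rewarding scores.

**Proposition 3.2.** *Every functional $T$ satisfies $D_L(T)\le2d_L(T)$.*

*Proof.* Each inequality in (2.3) and (2.4) compares two values of the functional. Replacing a regular $U$ by $T$ changes each value by at most $\|T-U\|_L$. □

**Example 3.1.** Some restriction on the competitors is needed, because of an encoding argument of the kind discussed by Frongillo and Kash (2021). Since $\mathcal M_L$ has the cardinality of the continuum, for any $T$ and $\varepsilon>0$ there is an injective $U$ with $\|T-U\|_L\le\varepsilon$. Put

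$$S(U(G),y)=\int_0^L\big(G(t)-1_{\{y\le t\}}\big)^2\,\mathrm dt,$$

and $S(x,y)=L+1$ for $x$ outside the range of $U$. This score elicits $U$. So every functional is a uniform limit of functionals that satisfy (1.1) alone.

**Example 3.2.** Left quantiles and the essential supremum satisfy (2.3) with $\varepsilon=0$. They jump by $L$ along the segment from $\delta_0$ to $\delta_L$, so $d_L\ge L/2$. Condition (2.4) therefore cannot be left out of the defect.

**Example 3.3.** For $\alpha\in(0,1)$, Conditional Value-at-Risk is the mean of the worst fraction $1-\alpha$ of the losses. By Rockafellar and Uryasev (2002),

$$\mathrm{CVaR}_\alpha(Y)=\min_q\Big\{q+\frac{\mathbb E(Y-q)^+}{1-\alpha}\Big\}, \tag{3.2}$$

and the minimum is attained at an $\alpha$-quantile. We show that Proposition 3.2 holds with equality:

$$D_1(\mathrm{CVaR}_\alpha)=2d_1(\mathrm{CVaR}_\alpha)=g,\qquad g:=\frac{\alpha}{(1+\sqrt\alpha)^2}.$$

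For $x\in[0,1)$, let $t(x)=\alpha x/(1-(1-\alpha)x)$. This function is increasing and satisfies $x-t(x)=(1-\alpha)x(1-t(x))$. The product $t(x)(1-x)$ has maximum $g$, attained at $x=1/(1+\sqrt\alpha)$.

With $p=(1-\alpha)x$, both $B_p$ and $\delta_x$ have risk $x$. Their mixture with weight $\alpha/(1-p)$ on $B_p$ has risk $x+t(x)(1-x)$. Hence $D_1\ge g$.

Conversely, the function

$$V(x,y)=(1-\alpha)x-\frac{(y-t(x))^+}{1-t(x)},\qquad x\in[0,1),\ y\in[0,1],$$

is bounded, and is continuous and strictly increasing in $x$. Let $U(Y)$ be the smallest $x\in[0,1)$ with $\mathbb EV(x,Y)\ge0$, or $1$ if there is none. The score $\int_0^xV(s,y)\,\mathrm ds$, continued with slope $-1$ for $x<0$ and slope $1$ for $x>1$, is strictly accuracy rewarding for $U$.

If $U(Y)=x<1$, taking $q=t(x)$ in (3.2) gives $\mathrm{CVaR}_\alpha(Y)\le x+t(x)(1-x)$. Thus $\mathrm{CVaR}_\alpha\le U+g$ on $\mathcal M_1$.

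If $\mathrm{CVaR}_\alpha(Y)=x<1$, write $t=t(x)$ and let $q\in[0,x]$ attain (3.2). If $q>t$, then

$$\mathbb E(Y-t)^+\le(1-\alpha)(x-q)+q-t\le x-t.$$

If $q\le t$, then

$$\mathbb E(Y-t)^+\le\frac{1-t}{1-q}(1-\alpha)(x-q)\le(1-\alpha)x(1-t).$$

In both cases $\mathbb EV(x,Y)\ge0$, so $U\le\mathrm{CVaR}_\alpha$. The functional $U+g/2$ now shows that $d_1\le g/2$.

## 4 Monetary almost elicitable risk measures

We now prove converses of Proposition 3.2. Adding a constant to a shortfall amounts to translating its loss function, so in the proofs we may assume $T(\delta_0)=0$. Then $0\le T\le L$ on $\mathcal M_L$, and in particular

$$\|T-e_1\|_L\le L. \tag{4.1}$$

The first step turns a separation property on a finite grid into a shortfall approximation.

**Lemma 4.1.** *Let $T$ be monetary with $T(\delta_0)=0$. Let $N\in\mathbb N$, $\eta=4L/N$ and $\Gamma=\{0,\eta,\dots,4L\}$, and let $r>0$ satisfy $r+\eta\le L$. Suppose that*

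$$\mathcal A=\{F\in\Delta(\Gamma):T(F)\le2L-r\},\qquad\mathcal R=\{F\in\Delta(\Gamma):T(F)\ge2L+r\}$$

*have disjoint closed convex hulls. Then $\|T-T_\ell\|_L\le r+\eta$ for some $\ell\in\mathcal L$. If $T$ is convex, $\ell$ can be chosen convex.*

*Proof.* The two sets contain $\delta_0$ and $\delta_{4L}$, respectively. Strict separation of their compact convex hulls gives a function $v:\Gamma\to\mathbb R$ with $\int v\,\mathrm dF\le-1$ on $\mathcal A$ and $\int v\,\mathrm dF\ge1$ on $\mathcal R$.

We replace $v$ by a function of the required shape. Let $\preceq$ denote $\le_{icx}$ if $T$ is convex, and $\le_{st}$ otherwise. In both cases $T$ is nondecreasing for $\preceq$. For $z\in\Gamma$, define

$$u(z)=\min\Big\{\int v\,\mathrm dK:\ K\in\Delta(\Gamma),\ \delta_z\preceq K\Big\},$$

and let $K_z$ be a minimizer. Then $u\le v$ and $u$ is nondecreasing. In the convex case, the constraint says that $K$ has mean at least $z$. At an interior grid point $z$, the distribution $(K_{z-\eta}+K_{z+\eta})/2$ is therefore admissible, and so $u$ is convex on $\Gamma$.

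On $\mathcal A$ we still have $\int u\,\mathrm dF\le-1$. For $F\in\mathcal R$, put $F'=\sum_zF(\{z\})K_z$. Then $F\preceq F'$, so $F'\in\mathcal R$ and

$$\int u\,\mathrm dF=\int v\,\mathrm dF'\ge1.$$

Consequently $w(z)=u(z)+z/(8L)$ is strictly increasing, with negative integral on $\mathcal A$ and positive integral on $\mathcal R$. Interpolate $w$ linearly, and extend its first and last segments to the whole line. Then $\ell(z)=w(z+2L)$ belongs to $\mathcal L$, and it is convex when $T$ is.

Let $0\le Y\le L$ and $t=T(Y)\in[0,L]$. The variables

$$Y_\pm=Y-t+2L\pm(r+\eta)$$

take values in $[0,4L]$. Round $Y_-$ up to the grid, obtaining $Z_-$, and round $Y_+$ down, obtaining $Z_+$. Monotonicity and translation invariance give $T(Z_-)\le2L-r$ and $T(Z_+)\ge2L+r$. Hence

$$\mathbb E\ell(Y-t-r-\eta)\le\mathbb Ew(Z_-)<0<\mathbb Ew(Z_+)\le\mathbb E\ell(Y-t+r+\eta),$$

which implies $|T_\ell(Y)-t|\le r+\eta$. □

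**Theorem 4.1.** *Let $T$ be a monetary risk measure and $L>0$.*

*a) If $0<\varepsilon\le L$ and $D_{4L}(T)\le\varepsilon$, there is $\ell\in\mathcal L$ such that*

$$\|T-T_\ell\|_L\le\varepsilon\log_2\frac{40L}{\varepsilon}.$$

*b) We have $\inf_{\ell\in\mathcal L}\|T-T_\ell\|_L\le d_{4L}(T)$.*

*If $T$ is convex, both statements hold with $\ell$ restricted to be convex.*

*Proof.* a) Let $R=\varepsilon\log_2(40L/\varepsilon)$. By (4.1), we may assume $R<L$. Let $k$ be the smallest integer with $2^k-1\ge4L/\varepsilon$. Then $2^k<8L/\varepsilon+2\le10L/\varepsilon$, so $(k+2)\varepsilon<R$.

In Lemma 4.1, take $N=2^k-1$ and $r=R-\varepsilon$. We have $\eta\le\varepsilon$ and $r>(k+1)\varepsilon$. By Lemma 2.1, $T<2L$ on the closed convex hull of $\mathcal A$, and $T>2L$ on that of $\mathcal R$. The hulls are thus disjoint, and the resulting error is at most $r+\eta\le R$.

b) By (4.1), we may assume $d_{4L}(T)<L$. Fix $r\in(d_{4L}(T),L)$ and a regular $U$ with $c:=\|T-U\|_{4L}<r$. Take $N$ so large that $r+\eta\le L$. Lemma 2.1, applied to $U$ with $\varepsilon=0$, gives $U\le2L-r+c<2L$ on the closed convex hull of $\mathcal A$. Likewise, $U>2L$ on that of $\mathcal R$. Apply Lemma 4.1, then let $N\to\infty$ and $r\downarrow d_{4L}(T)$. □

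**Remark 4.1.** By translation invariance, the estimates hold for every distribution whose support has diameter at most $L$. The approximating shortfall is elicited by (3.1). If $T(\delta_0)=0$ and a score with $S(y,y)=0$ is wanted, as in Proposition 3.1 a), replace $T_\ell$ by $T_\ell-T_\ell(\delta_0)$. This at most doubles the error.

For mixture continuous risk measures, part b) yields one loss function that works at all scales.

**Corollary 4.1.** *Let $T$ be monetary and mixture continuous, and let $\varepsilon\in[0,\infty)$. If $d_L(T)\le\varepsilon$ for every $L$, then $|T-T_\ell|\le\varepsilon$ on all of $\mathcal M$ for some nondecreasing $\ell$ taking both signs. If $T$ is convex, $\ell$ can be chosen convex.*

*Proof.* Choose $\ell_n\in\mathcal L$, convex if $T$ is, with $\|T-T_{\ell_n}\|_n\le\varepsilon+1/n$. For each fixed $F$ with $|T(F)|>\varepsilon$, the integral $\int\ell_n\,\mathrm dF$ eventually has the sign of $T(F)$. Put $a=\varepsilon+2$. Then $\ell_n(-a)<0<\ell_n(a)$, and we rescale so that $\ell_n(a)-\ell_n(-a)=1$.

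For $z\ge a$, mixture continuity gives $p\in(0,1)$ with $T((1-p)\delta_{-a}+p\delta_z)<-\varepsilon$. For large $n$, therefore,

$$p\,\ell_n(z)\le-(1-p)\ell_n(-a)\le1. \tag{4.2}$$

Together with the symmetric estimate for $z\le-a$, this bounds $(\ell_n)$ on compact sets. By Helly's theorem, a subsequence converges pointwise to a nondecreasing $\ell$, which is convex if the $\ell_n$ are.

We have $\ell(-a)\le0\le\ell(a)$ and $\ell(a)-\ell(-a)=1$. Inequality (4.2) at $z=a$ excludes $\ell(-a)=0$, and its symmetric counterpart excludes $\ell(a)=0$. By bounded convergence,

$$T(F)<-\varepsilon\ \Rightarrow\ \int\ell\,\mathrm dF\le0,\qquad T(F)>\varepsilon\ \Rightarrow\ \int\ell\,\mathrm dF\ge0.$$

The last inequality is strict, because it also applies to $(1-p)F+p\delta_{-a}$ for small $p>0$. Applying these implications to the translates of $F$ gives $|T(F)-T_\ell(F)|\le\varepsilon$. □

By Proposition 3.1 a), the case $\varepsilon=0$ contains the shortfall representations of Bellini and Bignozzi (2015, Theorems 4.2 and 4.4 a)).

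We next show that the logarithm in Theorem 4.1 a) is necessary, even if arbitrary regular functionals are allowed as approximations.

**Theorem 4.2.** *For all sufficiently small $\varepsilon>0$, there are mixture continuous monetary risk measures $T_\varepsilon$ and $T^c_\varepsilon$, the second one convex, whose defects are at most $\varepsilon$ on every $\mathcal M_L$ and which satisfy, as $\varepsilon\downarrow0$,*

$$d_1(T_\varepsilon)\ge\Big(\frac12-o(1)\Big)\varepsilon\log_2\frac1\varepsilon,\qquad d_1(T^c_\varepsilon)\ge\Big(\frac14-o(1)\Big)\varepsilon\log_2\frac1\varepsilon.$$

*Proof.* Put $\Lambda=\log_2(1/\varepsilon)$, $\sigma=1/\Lambda$ and $\theta=(1-\sigma)\varepsilon$. We choose an integer $n$ and a base loss $\ell_*$ as follows.

- In the monetary case, $n=\lfloor(\varepsilon\Lambda^3)^{-1}\rfloor$ and $\ell_*(z)=z$.
- In the convex case, $n=\lfloor(\varepsilon\Lambda^3)^{-1/2}\rfloor$, $\ell_*(0)=0$ and $\ell_*'(z)=1+\sigma\max\{-1,\min\{2z,1\}\}$.

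Divide $[0,1/2]$ into $n$ equal intervals $I_i$, with midpoints $z_i$. Let $w_i(z)=\sin^2(2\pi nz)$ if $|z|\in I_i$, and $w_i(z)=0$ otherwise. Then $w_i\ge0$, $\sum_iw_i\le1$ and $w_i(\pm z_i)=1$. Define

$$Q=\Big\{q\in[1,\infty)^n:\sum_iq_i=2n\Big\},\qquad\ell_q=\ell_*+\theta\sum_{i=1}^nw_i\log_2q_i.$$

For small $\varepsilon$, we have $0\le\log_2q_i\le\log_2(n+1)\le\Lambda$. The perturbation $\ell_q-\ell_*$ is continuously differentiable and vanishes outside $[-1/2,1/2]$. Its derivative is bounded by $2\pi n\varepsilon\Lambda$ and has Lipschitz constant at most $8\pi^2n^2\varepsilon\Lambda$.

Take $\Lambda\ge4\pi^2$. In the monetary case, the first bound is at most $\sigma$. In the convex case, the second is at most $2\sigma$, so $\ell_q$ is convex, with the same extreme slopes as $\ell_*$. In both cases,

$$1-\sigma\le\ell_q'\le1+\sigma.$$

Set

$$T=\sup_{q\in Q}T_{\ell_q},\qquad\Phi(F,m)=\max_{q\in Q}\int\ell_q(y-m)\,\mathrm dF(y).$$

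The difference quotients of $\Phi(F,\cdot)$ lie in $[-1-\sigma,-1+\sigma]$, and $T(F)$ is its unique zero. The functional $T$ is monetary, and it is convex in the second case.

*The defect.* For $q,q'\in Q$, we have $(q+q')/2\in Q$ and $\ell_{(q+q')/2}\ge\max\{\ell_q,\ell_{q'}\}-\theta$. Apply this to maximizers for $F$ and for $G$. It follows that

$$-\theta\le\Phi(H_\lambda,m)-(1-\lambda)\Phi(F,m)-\lambda\Phi(G,m)\le0.$$

At $m=\max\{T(F),T(G)\}$ this gives $T(H_\lambda)\le m$. At $m=\min\{T(F),T(G)\}$ it gives $T(H_\lambda)\ge m-\theta/(1-\sigma)=m-\varepsilon$. Moreover, the $\ell_q$ are uniformly bounded on compact sets, so

$$|T(H_\lambda)-T(F)|\le\frac{|\Phi(H_\lambda,T(F))|}{1-\sigma}\longrightarrow0\quad\text{as }\lambda\downarrow0.$$

Thus $T$ is mixture continuous and $D_L(T)\le\varepsilon$ for all $L$.

*The distance.* Let $F_i$ be the distribution on $\{-z_i,z_i\}$ with $\int\ell_*\,\mathrm dF_i=0$, and let $H=\frac1n\sum_iF_i$. Then

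$$\Phi(F_i,0)=\theta\log_2(n+1),\qquad\Phi(H,0)=\theta\max_{q\in Q}\frac1n\sum_i\log_2q_i=\theta.$$

Hence $T(F_i)\ge\theta\log_2(n+1)/(1+\sigma)$ for all $i$, while $T(H)\le\varepsilon$.

After translation by $1/2$, these distributions lie in $\mathcal M_1$. A regular functional assigns to a finite mixture at least the smallest value of its components. Therefore

$$2d_1(T)\ge\varepsilon\Big(\frac{1-\sigma}{1+\sigma}\log_2(n+1)-1\Big).$$

Finally, $\sigma\to0$, and $\log_2(n+1)/\Lambda$ tends to $1$ in the monetary case and to $1/2$ in the convex case. □

We turn to coherent risk measures. Here a much smaller family of mixtures suffices, and no continuity needs to be assumed. For coherent $T$, define

$$h(p)=T(B_p),\qquad b(T)=\sup_{p,\lambda\in[0,1]}\Big\{T\big(\lambda B_p+(1-\lambda)\delta_{h(p)}\big)-h(p)\Big\}.$$

Thus $b(T)$ is the largest increase in risk caused by mixing a Bernoulli loss with a sure loss of equal risk. Clearly $0\le b(T)\le D_1(T)$. Two-point distributions and their mixtures also drive the exact arguments of Ziegel (2016) and Delbaen et al. (2016).

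The function $h$ is nondecreasing, $h(1)=1$, and $h(p)\ge p$ by (2.1). For $0<p<p'$, a loss equal to $p/p'$ with probability $p'$, and to $0$ otherwise, is dominated by $B_p$ in $\le_{icx}$. Hence $h(p)/p$ is nonincreasing, and $h$ is continuous on $(0,1]$.

**Lemma 4.2.** *Let $T$ be coherent, let $p\in(0,1)$ satisfy $c:=h(p)<1$, and put $k=c(1-p)/((1-c)p)$. If $e_k(Y)=m$ and $m-sc\le Y\le m+s(1-c)$ for some $s>0$, then*

$$T(Y)\le m+s\,b(T).$$

*Proof.* By translation invariance and homogeneity, we may assume $s=1$ and $m=c$, so that $0\le Y\le1$. Spread each value of $Y$ in $[0,c]$ to $\{0,c\}$, and each value in $[c,1]$ to $\{c,1\}$, preserving the conditional mean. The resulting $Y'$ satisfies $T(Y)\le T(Y')$ and $\mathbb E(Y'-c)^\pm=\mathbb E(Y-c)^\pm$.

The expectile equation becomes $k(1-c)\mathbb P(Y'=1)=c\,\mathbb P(Y'=0)$, that is,

$$(1-p)\,\mathbb P(Y'=1)=p\,\mathbb P(Y'=0).$$

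So $Y'$ has law $\lambda B_p+(1-\lambda)\delta_c$ for some $\lambda$, and $T(Y')\le c+b(T)$. □

**Theorem 4.3.** *Let $T$ be coherent and $b=b(T)$.*

*a) If $h(0+)<1/2$, choose $p_0\in(0,1/2]$ with $h(p_0)=1/2$, and put $\kappa=(1-p_0)/p_0$. Then $\|T-e_\kappa\|_1\le2b$.*

*b) If $h(0+)<1/2$ and $T$ is comonotone, then $\|T-e_1\|_1\le10b$.*

*c) If $h(0+)\ge1/2$, then $\|T-\operatorname{ess\,sup}\|_1\le2b$.*

*Proof.* a) Let $0\le Y\le1$. Lemma 4.2 with $p=p_0$ and $s=2$ gives $T(Y)\le e_\kappa(Y)+2b$.

We prove the opposite bound first for $B_p$, $p\in(0,1)$. Put $c=h(p)$ and $e=e_\kappa(B_p)$. We may assume $c<e$, so $0<c<e<1$. Let $k$ be as in Lemma 4.2, and put $W=c(1-e)+e(1-c)$. By (2.2), $k/\kappa=c(1-e)/(e(1-c))$, and

$$m:=e_k(B_{p_0})=\frac{k}{k+\kappa}=\frac{c(1-e)}W,\qquad1-m=\frac{e(1-c)}W.$$

Lemma 4.2 therefore applies to a variable with law $B_{p_0}$, with $s=1/W$. It gives

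$$\frac{e-c}{2W}=\frac12-m=T(B_{p_0})-m\le\frac bW.$$

Hence $h(p)\ge e_\kappa(B_p)-2b$.

Now let $Y$ be nonconstant with values in $[0,1]$, and let $Y'$ be its conditional expectation given the indicator of $\{Y>e_\kappa(Y)\}$. This conditioning preserves both sides of the expectile equation, so $e_\kappa(Y')=e_\kappa(Y)$. The variable $Y'$ takes two values $u<v$ in $[0,1]$. With $p=\mathbb P(Y'=v)$,

$$T(Y)\ge T(Y')=u+(v-u)h(p)\ge e_\kappa(Y')-2b=e_\kappa(Y)-2b.$$

b) We may assume $b<1/10$. A law-invariant coherent comonotone risk measure has concave $h$ and satisfies

$$T(Y)=\int_0^1h(\mathbb P(Y>y))\,\mathrm dy\qquad\text{for }0\le Y\le1$$

(Föllmer and Schied, 2004, Chapter 4). It suffices to prove $h(p)-p\le10b$ for all $p$. With $c=h(p)$, the definition of $b$ gives

$$(1-c)\big[h(\lambda p)-\lambda c\big]+c\big[h(1-\lambda(1-p))-1+\lambda(1-c)\big]\le b. \tag{4.3}$$

Both brackets are nonnegative by concavity. Taking $p=p_0$ shows that $h\le\chi+2b$, where $\chi$ is the broken line through $(0,0)$, $(p_0,1/2)$ and $(1,1)$.

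Choose $p_1>p_0$ with $h(p_1)=3/4$, and put $\tau=1-8b>0$. The inequality $h(p_1)\le\chi(p_1)+2b$, and (4.3) with $p=p_1$ and $\lambda=p_0/p_1$, give respectively

$$p_1-p_0\ge\frac{\tau(1-p_0)}2,\qquad p_1\le\frac{3p_0}{2\tau}.$$

Thus $\tau^2(1-p_0)\le(3-2\tau)p_0$, and

$$p_0\ge\frac{(1-8b)^2}{2+64b^2}\ge\frac12-8b.$$

Since $\chi(p)-p\le1/2-p_0$, we obtain $h(p)-p\le10b$.

c) Let $\gamma=h(0+)$. For $0\le Y\le1$ and $0\le x<\operatorname{ess\,sup}Y$, we have $T(Y)\ge T(x1_{\{Y>x\}})\ge\gamma x$. Hence $\|T-\operatorname{ess\,sup}\|_1\le1-\gamma$, and we may assume $\gamma<1$.

Take $p\in(0,1)$ with $c=h(p)<1$, and let $Y$ have law $\lambda B_p+(1-\lambda)\delta_c$, where $0<\lambda<1$. Its conditional mean on $\{Y<1\}$ is $a_\lambda=(1-\lambda)c/(1-\lambda p)$. By (2.1),

$$c+b\ge T(Y)\ge a_\lambda+(1-a_\lambda)h(\lambda p).$$

Letting $\lambda\downarrow0$ gives $(1-c)\gamma\le b$. Letting $p\downarrow0$ then gives $(1-\gamma)\gamma\le b$, so $1-\gamma\le2b$. □

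**Corollary 4.2.** *Every coherent risk measure $T$ satisfies*

$$\tfrac12D_1(T)\le d_1(T)\le\inf_{\kappa\ge1}\|T-e_\kappa\|_1\le2D_1(T).$$

*If $T$ is also comonotone, then $\|T-e_1\|_1\le10D_1(T)$.*

*Proof.* The first two inequalities follow from Propositions 3.2 and 3.1. If $D_1(T)\ge1/2$, the upper bounds follow from (4.1). Otherwise (2.4) gives $h(0+)\le D_1(T)<1/2$, and Theorem 4.3 a) and b) apply. □

By homogeneity and translation invariance, the bounds of Theorem 4.3 extend to every $F\in\mathcal M$ after multiplication by the diameter of its support. The case $b=0$ recovers the coherent and comonotone statements of Bellini and Bignozzi (2015, Theorem 4.4), and the characterizations of expectiles and the essential supremum by Delbaen et al. (2016) and Feldman et al. (2026).

Example 3.3 provides coherent comonotone risk measures with arbitrarily small positive defect, so the linear order in Corollary 4.2 is optimal. At a fixed scale, the order of stability is therefore $\varepsilon\log(1/\varepsilon)$ for monetary and for convex risk measures, and $\varepsilon$ for coherent ones. We have not determined the best constants, nor whether the interval $[0,4L]$ in Theorem 4.1 can be reduced to $[0,L]$.

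## References

Bäuerle, N. and A. Müller (2006). Stochastic orders and risk measures: consistency and bounds. *Insurance: Mathematics and Economics 38*(1), 132–148.

Bellini, F. and V. Bignozzi (2015). On elicitable risk measures. *Quantitative Finance 15*(5), 725–733. Statement numbers refer to the preprint *Elicitable risk measures* of October 30, 2014.

Chambers, C. P. and F. Echenique (2025). Decision theory and the "almost implies near" phenomenon. arXiv:2502.07126.

Cholewa, P. W. (1984). Remarks on the stability of functional equations. *Aequationes Mathematicae 27*, 76–86.

Delbaen, F., F. Bellini, V. Bignozzi, and J. F. Ziegel (2016). Risk measures with the CxLS property. *Finance and Stochastics 20*(2), 433–453.

Dilworth, S. J., R. Howard, and J. W. Roberts (2002). Extremal approximately convex functions and the best constants in a theorem of Hyers and Ulam. *Advances in Mathematics 172*(1), 1–14.

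Feldman, B., K. Giesecke, and S. Weber (2026). A complete characterization of risk functionals for conformal risk control. arXiv:2612.14483.

Föllmer, H. and A. Schied (2002). Convex measures of risk and trading constraints. *Finance and Stochastics 6*(4), 429–447.

Föllmer, H. and A. Schied (2004). *Stochastic Finance: An Introduction in Discrete Time* (Second ed.). de Gruyter.

Frongillo, R. and I. A. Kash (2021). Elicitation complexity of statistical properties. *Biometrika 108*(4), 857–879.

Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association 106*(494), 746–762.

Hyers, D. H. and S. M. Ulam (1952). Approximately convex functions. *Proceedings of the American Mathematical Society 3*, 821–828.

Jouini, E., W. Schachermayer, and N. Touzi (2006). Law invariant risk measures have the Fatou property. *Advances in Mathematical Economics 9*, 49–71.

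Kou, S. and X. Peng (2016). On the measurement of economic tail risk. *Operations Research 64*(5), 1056–1072.

Lambert, N., D. M. Pennock, and Y. Shoham (2008). Eliciting properties of probability distributions. *Proceedings of the 9th ACM Conference on Electronic Commerce*, 129–138.

Newey, W. and J. Powell (1987). Asymmetric least squares estimation and testing. *Econometrica 55*(4), 819–847.

Osband, K. H. (1985). *Providing Incentives for Better Cost Forecasting.* Ph.D. thesis, University of California, Berkeley.

Ribe, M. (1979). Examples for the nonlocally convex three space problem. *Proceedings of the American Mathematical Society 73*, 351–355.

Rockafellar, R. T. and S. Uryasev (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance 26*(7), 1443–1471.

Steinwart, I., C. Pasin, R. Williamson, and S. Zhang (2014). Elicitation and identification of properties. *Proceedings of the 27th Conference on Learning Theory*, 482–526.

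Wang, R. and J. F. Ziegel (2015). Elicitable distortion risk measures: a concise proof. *Statistics and Probability Letters 100*, 172–175.

Weber, S. (2006). Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance 16*(2), 419–441.

Ziegel, J. F. (2016). Coherence and elicitability. *Mathematical Finance 26*(4), 901–918.
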